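# A restarted triangular iteration for infinitely many nonexpansive mappings and its near-optimality among deterministic methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{T_i\}_{i=1}^\infty$ be nonexpansive self-mappings of a closed convex subset of a uniformly convex Banach space $E$, with a common fixed point within a known distance $R$ of the initial point. We give a Mann-type iteration that evaluates one mapping per step and satisfies $\delta_E(\|x_n-T_ix_n\|/R)\le 8i/n$ for all $i$ and $n$, where $\delta_E$ is the modulus of convexity. In a Hilbert space this gives $\|x_n-T_ix_n\|\le 8R\sqrt{i/n}$.

The main result is a lower bound in infinite-dimensional Hilbert spaces. If $m\ge4$ and $m^{4\log\log m+7}\le M\le n$, no deterministic method improves on this rate by more than a constant multiple of $(\log n)^{5/2}$ both for the first $m$ mappings and for the first $M$ mappings. Hence no deterministic method has a guarantee $CR\,i^{\alpha}(\log n)^\beta/\sqrt n$ with $\alpha<1/2$, even if it is required only for $i\le n^{\kappa}$ with a fixed $\kappa>0$. For any one prescribed number of mappings, a smaller exponent is attainable. In this sense an infinite family is harder than each of its finite subfamilies.

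**Mathematics Subject Classification 2020:** 47H09; 47J26; 68Q25.

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $E$. A mapping $T:K\to K$ is nonexpansive if it is $1$-Lipschitzian. For a sequence $\{T_i\}$ of such mappings, $F$ denotes the set of common fixed points. All logarithms are to base $2$.

Wang [1] and Osilike et al. [2] studied a hybrid Mann iteration for one mapping. Deng [3] carried it over to an infinite family by evaluating one mapping at each step, in the triangular order
$$1;\quad 1,2;\quad 1,2,3;\quad\ldots\tag{1.1}$$
The estimate used in [3] to obtain $\|x_n-T_ix_n\|\to0$ applies only at the steps where $T_i$ is used, and we do not rely on that conclusion. Another scheme for countable families, with further references, is in [4].

The order (1.1) shares a single stream of evaluations among infinitely many mappings. It is natural to ask how well this can be done: after $n$ evaluations, how small can all the residuals $\|x_n-T_ix_n\|$ be made? The closest known answers concern one mapping, or finitely many convex functions.

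**Theorem 1.1.** [5, 6] *Let $T$ be a nonexpansive mapping of a Hilbert space with a fixed point within distance $R$ of $x_0$. Halpern's iteration with parameters $1/(n+2)$ satisfies $\|x_n-Tx_n\|\le 2R/(n+1)$. No deterministic method has a better dimension-free order.*

**Theorem 1.2.** [7, 8] *The maximum of $m$ convex $1$-Lipschitzian functions on a Euclidean unit ball can be minimized to accuracy $\varepsilon$, by a randomized method, with $m\varepsilon^{-2/3}+\varepsilon^{-2}$ first-order evaluations up to logarithmic factors. In high dimension this is optimal up to such factors.*

In Theorem 1.2 the leading term $\varepsilon^{-2}$ does not grow with $m$. One might therefore expect an adaptive method to make $\|x_n-T_ix_n\|$ of order $n^{-1/2}$ with only a mild dependence on $i$. We show that this is false for deterministic methods.

First, restarting each row of (1.1) at the first large residual gives the rate $\sqrt{i/n}$ in Hilbert spaces, and a corresponding rate in every uniformly convex space (Theorem 3.1). Second, the exponent $1/2$ of $i$ cannot be lowered, however the method chooses its indices and points and whatever it stores (Theorem 3.6 and Corollary 3.7). This second fact cannot be deduced from a lower bound for $m$ mappings with one common tolerance, because that problem admits a smaller exponent (Proposition 3.8). Instead, the proof plays two parts of the family against each other. Mappings with large indices force the coordinates of the output to change gradually along a chain, and mappings with small indices forbid gradual change.

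Several devices come from earlier work. The counting in Theorem 3.1 is that of the perceptron [9]. The lower bounds use the resisting oracle of Nemirovsky and Yudin [10], and the idea of hiding the links of a chain among many components is from [7, 11]. Lemma 3.2 is a form of the lurking isometry argument [12], and the binary indexing in Theorem 3.6 is Fenwick's [13]. Proposition 3.8 uses the shrinking projection method [14]. The main new ingredient is Lemma 3.5.

## 2 Preliminaries

The modulus of convexity of $E$ is
$$\delta_E(\varepsilon)=\inf\{1-\|x+y\|/2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\},\qquad 0\le\varepsilon\le2 .$$
In a Hilbert space, $\delta_E(\varepsilon)\ge\varepsilon^2/8$. The space $E$ satisfies Opial's condition if $x_n\rightharpoonup x$ and $y\ne x$ imply $\limsup\|x_n-x\|<\limsup\|x_n-y\|$.

Throughout, $H$ is an infinite-dimensional real Hilbert space and $P_V$ is the orthogonal projection onto a subspace $V$.

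A *deterministic method* is given $x_0\in H$, $R>0$ and $n$. It makes $n$ queries $(i,y)\in\mathbb N\times H$, receives $T_iy$ in answer to each, and then announces a point $x_n$. Each query, and the output, may be an arbitrary function of the preceding answers. Its worst-case residual on the first $m$ mappings is
$$W_n(m)=\sup\ \max_{i\le m}\ \|x_n-T_ix_n\|/R.\tag{2.1}$$
The supremum is over all sequences of nonexpansive mappings $T_i:H\to H$ with a common fixed point within distance $R$ of $x_0$. By translation and dilation, we may take $x_0=0$ and give $R$ any value fixed in advance.

We shall use the following known facts.

**Lemma 2.1.** [15] *The function $\delta_E(\varepsilon)/\varepsilon$ is nondecreasing on $(0,2]$.*

**Lemma 2.2.** [16] *Let $E$ be uniformly convex and $T:K\to K$ nonexpansive. If $x_n\in K$, $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$, then $Tx=x$.*

**Lemma 2.3.** [17] *A nonexpansive mapping from a subset of $\mathbb R^p$ into $\mathbb R^q$ extends to a nonexpansive mapping of $\mathbb R^p$ into $\mathbb R^q$, for the Euclidean norms.*

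## 3 Main results

The *restarted triangular iteration* keeps one point $z$, initially $x_0$, and runs in stages $N=1,2,4,8,\ldots$. In stage $N$ it evaluates $T_1z,T_2z,\ldots,T_Nz$ in turn. As soon as it meets an index $i$ with
$$\delta_E(\|z-T_iz\|/R)>i/N,\tag{3.1}$$
it replaces $z$ by $(z+T_iz)/2$ and starts the row again from $T_1$. The stage ends when a row is completed without (3.1) occurring. Let $x_n$ be the value of $z$ at the end of the last stage completed within $n$ evaluations, or $x_0$ if there is none.

**Theorem 3.1.** *Let $E$ be uniformly convex, let $T_i:K\to K$ $(i\ge1)$ be nonexpansive, let $x_0\in K$, and suppose that $\|x_0-q\|\le R$ for some $q\in F$. Then*
$$\delta_E(\|x_n-T_ix_n\|/R)\le 8i/n\qquad(i,n\ge1).\tag{3.2}$$
*In a Hilbert space, $\|x_n-T_ix_n\|\le8R\sqrt{i/n}$. Moreover:*

1. *if $E$ satisfies Opial's condition, then $\{x_n\}$ converges weakly to a point of $F$;*
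2. *if $f(d(x_n,F))\le\|x_n-T_{i_0}x_n\|$ for all $n$, for some $i_0$ and some nondecreasing $f$ that is positive on $(0,\infty)$, then $\{x_n\}$ converges strongly to a point of $F$.*

**Proof.** No update increases the distance to a point of $F$. Suppose that (3.1) holds, and put $d=\|z-q\|\le R$ and $r=\|z-T_iz\|$. By Lemma 2.1,
$$\|(z+T_iz)/2-q\|\le d-d\,\delta_E(r/d)\le d-R\,\delta_E(r/R)<d-Ri/N .$$
The interrupted row used $i$ evaluations. Hence the interrupted rows of stage $N$ use at most $N$ evaluations in all, and the whole stage uses at most $2N$.

Stage $N$ is therefore complete after $4N$ evaluations. For $n\ge4$, the point $x_n$ thus comes from a stage with $N>n/8$. The left side of (3.2) is then at most $i/N$: for $i\le N$ by the stopping rule, and for $i>N$ because $\delta_E\le1$. For $n<4$, (3.2) is trivial.

By (3.2) and Lemma 2.2, every weak cluster point of $\{x_n\}$ lies in $F$. Since $\|x_n-p\|$ converges for each $p\in F$, Opial's condition allows only one cluster point. This proves (1). In case (2), $d(x_n,F)\to0$, and $\|x_{n'}-x_n\|\le2d(x_n,F)$ for $n'\ge n$. So $\{x_n\}$ converges, and its limit lies in the closed set $F$. ∎

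We turn to lower bounds. The mappings will be built while the method runs. If the finished mappings reproduce all the answers given, then the method, run on them, makes the same queries and has the same output.

A unit vector is called *fresh* if it is orthogonal to all points queried so far and to all vectors previously chosen as fresh. A point awaiting its answer counts as queried, and so does the output once it is announced.

Let $Z$ be a finite-dimensional Euclidean space. A *delay line* over $Z$ consists of a finite-dimensional subspace $V\subset H$, a subspace $D\subset Z\oplus V$, a linear isometry $J$ of $D$ onto $V$, and a linear map $\Lambda:V\to Z$, such that
$$\Lambda J=\Gamma\ \text{ on }D,\qquad\text{where }\ \Gamma(\varphi,z)=\varphi+\Lambda z.\tag{3.3}$$
Initially $V$ and $D$ are zero. To *feed* the line a vector $\xi\in Z\oplus V$, we do nothing if $\xi\in D$. Otherwise, let $\xi'$ be the unit vector in the direction of $\xi-P_D\xi$. We adjoin $\xi'$ to $D$, adjoin a fresh vector $f$ to $V$, and set $J\xi'=f$ and $\Lambda f=\Gamma\xi'$. This preserves (3.3), and $J\xi$ is now defined.

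**Lemma 3.2.** *After a delay line has been fed $N$ times, the following hold.*

1. *$\sum_w\|\Lambda^*\epsilon_w\|^2\le N$ for every orthonormal basis $\{\epsilon_w\}$ of $Z$.*
2. *$\langle J(\varphi,z)-z,\Lambda^*\psi\rangle=\langle\varphi,\psi\rangle$ for $(\varphi,z)\in D$ and $\psi\in Z$.*
3. *The operator $U:Z\oplus V\to V\oplus Z$ given by $U\xi=(JP_D\xi,\ \Gamma(I-P_D)\xi)$ has norm at most $1$. It satisfies $U\xi=(J\xi,0)$ for $\xi\in D$, and $U(\psi,\Lambda^*\psi)=(\Lambda^*\psi,\psi)$ for $\psi\in Z$.*

**Proof.** At every moment, $\Gamma^*\psi=(\psi,\Lambda^*\psi)$ and $\Gamma\Gamma^*=I+\Lambda\Lambda^*$. Also $\Gamma P_D=\Lambda JP_D$ and $(JP_D)(JP_D)^*=I$. Hence
$$JP_D\Gamma^*=\Lambda^*,\qquad \Gamma P_D\Gamma^*=\Lambda\Lambda^*,\qquad \Gamma(I-P_D)\Gamma^*=I .$$
The last identity gives $\|\Gamma(I-P_D)\|\le1$, and (3) follows. It also shows that $\|\Lambda f\|\le1$ for each adjoined vector $f$. These vectors form an orthonormal basis of $V$, so the squared Hilbert–Schmidt norm of $\Lambda$ is at most $N$. This is (1). Finally, (2) is a restatement of (3.3). ∎

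Part (1) is essential below. For a basis vector chosen at random after the queries, the mean of $\|\Lambda^*\epsilon_w\|^2$ is only $N/\dim Z$.

**Lemma 3.3.** *Suppose that, whatever answers it receives, a deterministic method uses the indices $1$ and $2$ in at most $N$ of its $n$ queries. Then $W_n(2)\ge(N+1)^{-1/2}$.*

**Proof.** Let $R=\sqrt{N+1}$ and $T_i=I$ for $i\ge3$. Take a fresh vector $h$ and one delay line over $\mathbb R$. For a query $(i,y)$ with $i\le2$, feed $\xi=(1,P_Vy)$. Answer with the point obtained from $y$ by replacing its $V$-component by $J\xi$ and its $h$-coordinate by $(-1)^i$. At the end, feed $(1,P_Vx_n)$.

For $x\in H$, write $U(1,P_Vx)=(z,\psi)$. For $i=1,2$, define $T_ix$ by replacing the $V$-component of $x$ by $z$ and its $h$-coordinate by $(-1)^i(1-\psi)$. By Lemma 3.2, these mappings are nonexpansive, reproduce the answers, and fix the point $\Lambda^*1$, whose norm is at most $R$. Since $\|T_1x_n-T_2x_n\|=2$, one of the two residuals is at least $1$. ∎

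The next lemma alters a mapping of three variables without changing it on a plane. We write $t^+=\max\{t,0\}$.

**Lemma 3.4.** *Let $0<\theta\le1/2$, $0<\rho\le\gamma/2$, $0<\eta\le\rho/16$ and $\tau=32\eta^2/(\gamma\rho)$. For $x=(a,c,b)\in\mathbb R^3$, put*
$$r(x)=\theta a-c,\qquad \tilde r(x)=\theta(a-b)-(c-b),$$
$$\Phi(x)=\big(x-\tau r(x)^+(\theta,-1,0),\ \sqrt\tau\,r(x)^+,\ 0\big)\in\mathbb R^5 .$$
*Then $\Phi$ is nonexpansive. There is also a nonexpansive $\Psi:\mathbb R^3\to\mathbb R^5$ that equals $\Phi$ on $Y=\{b=0\}\cup\{(1,1,1)\}$ and whose last coordinate equals $\eta$ on $\Omega=\{b\ge\gamma,\ \tilde r\ge\rho\}$.*

**Proof.** The gradients $\nu=(\theta,-1,0)$ and $\tilde\nu=(\theta,-1,1-\theta)$ of $r$ and $\tilde r$ have squared norms at most $2$. Put $\sigma=\tau\gamma/16=2\eta^2/\rho$. The hypotheses give $\tau\le1/8$ and $4\sigma^2+\eta^2\le\sigma\rho$.

For two points $x,y$, let $p=r(x)^+-r(y)^+$ and $d=r(x)-r(y)$, so that $pd\ge p^2$. Then
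$$\|\Phi x-\Phi y\|^2-\|x-y\|^2\le-2\tau pd+2\tau^2p^2+\tau p^2\le0 .$$

The sets $Y$ and $\Omega$ are disjoint. Define $\Psi=\Phi$ on $Y$ and $\Psi=\Phi+(-\sigma\tilde\nu,0,\eta)$ on $\Omega$. By Lemma 2.3, it remains to compare a point $x\in\Omega$ with a point $y\in Y$. Put $u=\tilde r(x)\ge\rho$ and $s=\tilde r(y)$. Then
$$\begin{aligned}\|\Psi x-\Psi y\|^2-\|x-y\|^2&=-2\tau pd-2\sigma(u-s)+\|\tau p\nu+\sigma\tilde\nu\|^2+\tau p^2+\eta^2\\&\le-\tfrac12\tau pd-2\sigma(u-s)+\sigma\rho .\end{aligned}\tag{3.4}$$

If $s\le u-\rho/2$, the right side is nonpositive. This covers $y=(1,1,1)$, where $s=0$.

Otherwise $y$ lies in the plane $b=0$, so $r(y)=s>0$. We have $r(x)=u-(1-\theta)b\le u-\gamma/2$, and hence $r(x)^+\le u-\rho$. Therefore
$$-p\ge s-u+\rho>0,\qquad -d\ge\gamma/4 .$$
Thus $\tau pd/2\ge2\sigma(s-u+\rho)$, and the right side of (3.4) is at most $-\sigma\rho$. ∎

We now construct mappings that forbid a coordinate to be both appreciably positive and appreciably smaller than another coordinate.

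**Lemma 3.5.** *Let $k\ge256$ be an integer, let $M\ge k^{4\log\log k+7}$ and $0<\gamma\le1$, and put*
$$L=\lceil\log M/\log k\rceil,\qquad\eta=(\gamma/16)\sqrt{k/M}.$$
*Let $e'$ be a vector already chosen as fresh. There is a rule that assigns a vector, its reply, to each successive query $(\iota,y)$, where $\iota$ ranges over $Lk+1$ labels, with the following property.*

*Suppose that the rule is stopped after $N$ queries and a fresh vector $e''$ is then supplied. Then there are a space $X$, spanned by $e'$, $e''$ and finitely many fresh vectors chosen by the rule, nonexpansive mappings $G_\iota:X\to X$, and a point $x^*\in X$ such that:*

1. *$G_\iota0=0$, and the reply to each query $(\iota,y)$ was $G_\iota P_Xy-P_Xy$;*
2. *$x^*$ is fixed by every $G_\iota$, and $x^*=e'+e''+v$ with $v\perp e',e''$ and $\|v\|^2\le L+N/M$;*
3. *if $x\in X$ satisfies $\|x-G_\iota x\|<\eta/2$ for all $\iota$, and $\langle x,e''\rangle\ge\gamma$, then $\langle x,e''\rangle>\langle x,e'\rangle-\gamma$.*

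**Proof.** *Step 1: parameters.* Put $a_0=\gamma$ and, for $1\le\ell\le L$,
$$\theta_\ell=\min\Big\{\frac12,\ \frac{4k^{\ell-2}a_{\ell-1}}{\gamma}\Big\},\qquad a_\ell=\frac{\theta_\ell a_{\ell-1}}2,\qquad\tau_\ell=\frac{32\eta^2}{\gamma a_\ell}.$$
Then
$$\frac{\tau_\ell\theta_\ell^2}{k^{\ell-1}}=\frac{64\eta^2\theta_\ell}{\gamma a_{\ell-1}k^{\ell-1}}\le\frac{256\eta^2}{\gamma^2k}=\frac1M,\qquad\frac1{k^L}\le\frac1M.\tag{3.5}$$

Write $g_\ell=k^\ell a_\ell/\gamma$ and $q_\ell=g_\ell/g_{\ell-1}=\min\{2g_{\ell-1},k/4\}$. We have $q_1=2$ and $q_{\ell+1}\ge\min\{q_\ell^2,k/4\}$. So $q_\ell\ge2$ for all $\ell$, and $q_\ell=k/4$ for $\ell>L_0:=\lceil\log\log k\rceil$. Since $a_\ell/a_{\ell-1}=q_\ell/k$ and $4^L\le4M^{1/4}$,
$$a_L\ge\gamma k^{-L_0}4^{-L}\ge\frac{\gamma}{4k^{L_0}M^{1/4}}\ge16\eta .\tag{3.6}$$
The last inequality holds because $M\ge k^{4L_0+3}\ge256\,k^{4L_0+2}$. Consequently, Lemma 3.4 applies with $(\theta,\rho,\tau)=(\theta_\ell,a_\ell,\tau_\ell)$ for every $\ell$.

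*Step 2: the replies.* Consider words $w$ over $\{1,\ldots,k\}$, and write $|w|$ for the length of $w$. Put $e_\emptyset=e'$, choose fresh vectors $e_w$ for $1\le|w|\le L$, and write $y_w=\langle y,e_w\rangle$. Let $Z_\ell$ be the Euclidean space with orthonormal basis $\{\epsilon_w:|w|=\ell\}$.

The labels are $0$ and the pairs $(\ell,j)$ with $1\le\ell\le L$ and $1\le j\le k$. Label $(\ell,j)$ has its own delay line over $Z_{\ell-1}$, and label $0$ has one over $Z_L$. The symbols $V,D,J,U$ refer to the line of the label under discussion.

For a query with label $(\ell,j)$, put
$$s_w(y)=(\theta_\ell y_w-y_{wj})^+\quad(|w|=\ell-1),\qquad\varphi(y)=\sqrt{\tau_\ell}\sum_ws_w(y)\epsilon_w .$$
Feed $(\varphi(y),P_Vy)$ and reply
$$-\tau_\ell\sum_ws_w(y)(\theta_\ell e_w-e_{wj})+J(\varphi(y),P_Vy)-P_Vy.\tag{3.7}$$

For a query with label $0$, put $\varphi(y)=\sum_{|w|=L}y_w\epsilon_w$. Feed $(\varphi(y),P_Vy)$ and reply
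$$-\sum_{|w|=L}y_we_w+J(\varphi(y),P_Vy)-P_Vy.\tag{3.8}$$

Vectors adjoined later are orthogonal to $y$, so these formulas remain valid for the final state of the lines.

*Step 3: the common fixed point.* When $e''$ is supplied, choose one more fresh vector $h$. Let $X$ be spanned by the $e_w$, the spaces of all the lines, $e''$ and $h$. Every queried point is orthogonal to $e''$ and $h$.

For a word $u=j_1\cdots j_L$, let $u_\ell$ be its prefix of length $\ell$. If $u$ is uniformly random, Lemma 3.2(1) and (3.5) show that
$$\sum_{\ell,j}\tau_\ell\theta_\ell^2\|\Lambda_{\ell,j}^*\epsilon_{u_{\ell-1}}\|^2+\|\Lambda_0^*\epsilon_u\|^2$$
has mean at most $N/M$. Fix a word $u$ for which this sum is at most $N/M$, and set
$$x^*=e'+e''+\sum_{\ell=1}^Le_{u_\ell}+\sum_{\ell=1}^L\sum_{j\ne j_\ell}\sqrt{\tau_\ell}\,\theta_\ell\Lambda_{\ell,j}^*\epsilon_{u_{\ell-1}}+\Lambda_0^*\epsilon_u .$$
The summands are mutually orthogonal, so $x^*$ has the form required in (2).

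*Step 4: the mappings.* For a label $(\ell,j)$, let $\tilde Gx$, for $x\in X$, be $x$ plus the expression (3.7) at $x$, with $JP_D$ in place of $J$. The planes $\operatorname{span}\{e_w,e_{wj}\}$, $|w|=\ell-1$, are mutually orthogonal. The mapping $\tilde G$ first applies the formula for $\Phi$ in each plane, which produces the new coordinates and the vector $\varphi(x)$. It then applies the linear contraction $JP_D$. Hence $\tilde G$ is nonexpansive. It fixes $0$ and reproduces the replies. There are three kinds of labels.

(a) *Labels $(\ell,j)$ with $j\ne j_\ell$.* Let $y$ be the projection onto $X$ of a point queried with this label. The number $\langle\theta_\ell e_w-e_{wj},x^*\rangle$ equals $\theta_\ell$ for $w=u_{\ell-1}$ and is zero for the other words of length $\ell-1$. By Lemma 3.2(2),
$$\langle\tilde Gy-y,x^*\rangle=-\tau_\ell\theta_\ell s_{u_{\ell-1}}(y)+\sqrt{\tau_\ell}\,\theta_\ell\langle\varphi(y),\epsilon_{u_{\ell-1}}\rangle=0 .$$
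Together with $\|\tilde Gy\|\le\|y\|$, this gives $\|\tilde Gy-x^*\|\le\|y-x^*\|$. So the mapping that agrees with $\tilde G$ at these points $y$ and at $0$, and that fixes $x^*$, is nonexpansive. Let $G_{\ell,j}$ be an extension of it to $X$, given by Lemma 2.3.

(b) *Labels $(\ell,j_\ell)$.* We modify $\tilde G$ in one plane. Apply the mapping $\Psi$ of Lemma 3.4 to the triple
$$(x_{u_{\ell-1}},\ x_{u_\ell},\ \langle x,e''\rangle).\tag{3.9}$$
Its first three outputs replace these three coordinates. Its fourth output is used as the $\epsilon_{u_{\ell-1}}$-coordinate of $\varphi(x)$, and its fifth replaces the $h$-coordinate of $x$. The rest of the definition of $\tilde G$ is unchanged.

The resulting mapping $G_{\ell,j_\ell}$ is nonexpansive. It equals $\tilde G$ at points orthogonal to $e''$ and $h$, so it satisfies (1). At $x^*$, the triple (3.9) is $(1,1,1)$, every $s_w$ vanishes, and the components along $V$ and $h$ are zero. Hence $x^*$ is fixed.

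(c) *The label $0$.* Write $U(\varphi(x),P_Vx)=(z,\psi)$. Replace the $V$-component of $x$ by $z$, and replace each coordinate $x_w$ with $|w|=L$ by $\langle\psi,\epsilon_w\rangle$. Then project the component in $\operatorname{span}(\{e_w:|w|=L\}\cup\{e'',h\})$ orthogonally onto $\mathbb R(e_u+e'')$. This defines a linear contraction $G_0$. By Lemma 3.2(3), it reproduces (3.8) and fixes $x^*$.

This proves (1) and (2).

*Step 5: proof of (3).* Suppose that all residuals at $x$ are less than $\eta/2$, that $b:=\langle x,e''\rangle\ge\gamma$, and that $x_\emptyset-b\ge\gamma=a_0$.

The $h$-coordinate of $G_0x$ is zero, and $\|G_{\ell,j_\ell}x-G_0x\|<\eta$. So the triple (3.9) is not in the set $\Omega$ of Lemma 3.4. Since $b\ge\gamma$, this means that
$$x_{u_\ell}-b>\theta_\ell(x_{u_{\ell-1}}-b)-a_\ell\qquad(1\le\ell\le L).$$
As $\theta_\ell a_{\ell-1}=2a_\ell$, induction gives $x_{u_\ell}-b>a_\ell$ for $1\le\ell\le L$. By (3.6), $x_u-b>16\eta$. But $G_0x$ has equal coordinates along $e_u$ and $e''$, so $\|x-G_0x\|>16\eta/\sqrt2$. This is a contradiction. ∎

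**Theorem 3.6.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $m,M,n$ be integers with $m\ge4$ and $m^{4\log\log m+7}\le M\le n$. Every deterministic method satisfies at least one of the inequalities*
$$W_n(m)\ge\frac{\sqrt{m/n}}{512(\log n)^{5/2}},\qquad W_n(M)\ge\frac{\sqrt{M/n}}{6(\log n)^{3/2}}.\tag{3.10}$$

**Proof.** Put $\lambda=\log n$, so that $\lambda\ge22$. If $m<1024\lambda^2$, the first inequality follows from Lemma 3.3 with $N=n$. Assume $m\ge1024\lambda^2$, and put
$$k=\lfloor m/(4\lambda^2)\rfloor\ge256,\qquad B=\lfloor M/4\rfloor,\qquad P=\lceil n/B\rceil\le6n/M .$$
Let $S\le\lambda$ be the number of binary digits of $P$, and let $\gamma=1/(S+3)\ge1/(2\lambda)$. Take $L$ and $\eta$ from Lemma 3.5, noting that $L\le\lambda/8+1$. Set $R^2=8\lambda n/M$.

*The construction.* Divide the queries into $P$ consecutive blocks of length $B$, the last possibly shorter. Choose a fresh vector $e_0$ at the start, and a fresh vector $e_t$ after block $t$. The last one, $e_P$, is chosen after the output has been announced, so
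$$\langle x_n,e_P\rangle=0.\tag{3.11}$$
Let $T_1$ be the projection onto the hyperplane $\langle x,e_0\rangle=1$.

Reserve two disjoint sets of $B+1$ indices in $(m,M]$, one for odd $t$ and one for even $t$. After block $t$, choose an index in the corresponding set that was not queried during that block. From then on, let its mapping interchange the coordinates along $e_{t-1}$ and $e_t$. Points queried before block $t$ are orthogonal to both vectors, so no earlier answer is contradicted. Interchanges assigned to the same index act in orthogonal planes, and the mapping is the identity on the orthogonal complement of these planes.

Next, reserve $S$ disjoint sets $I_0,\ldots,I_{S-1}$ of $Lk+1$ indices each in $[2,m]$. This is possible because $1+S(Lk+1)\le4\lambda^2k\le m$. Identify each set with the labels of Lemma 3.5.

For $1\le t\le P$, let $2^{v(t)}$ be the largest power of $2$ dividing $t$, and let $s(t)=t-2^{v(t)}$. During blocks $s(t)+1,\ldots,t$, run a copy of the rule of Lemma 3.5 on the queries with index in $I_{v(t)}$, taking $e'=e_{s(t)}$. Stop it with $e''=e_t$. Denote the resulting objects by $X_t$, $G^t_\iota$ and $x^*_t=e_{s(t)}+e_t+v_t$.

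Copies with the same value of $v(t)$ have disjoint pairs $\{s(t),t\}$. They therefore run at different times, and their spaces $X_t$ are mutually orthogonal. For $\iota\in I_j$, the finished mapping is
$$T_\iota y=y+\sum_{t:\,v(t)=j}\big(G^t_\iota P_{X_t}y-P_{X_t}y\big),\tag{3.12}$$
and it is nonexpansive.

We can answer according to (3.12) while the method runs. The terms for stopped copies are known. The term for a running copy is its reply, by Lemma 3.5(1). The terms for copies not yet started vanish, because their spaces will be orthogonal to $y$. All remaining mappings are the identity.

*The common fixed point.* Every $T_i$ fixes $x^*=\sum_{t=0}^Pe_t+\sum_{t=1}^Pv_t$. Each query is passed to at most one running copy, so Lemma 3.5(2) gives
$$\|x^*\|^2\le P+1+PL+n/M\le R^2 .$$

*The output.* Suppose that $\|x_n-T_ix_n\|<\eta/2$ for all $i\le m$, and $\|x_n-T_ix_n\|<\gamma$ for all $i\le M$. Put $b_t=\langle x_n,e_t\rangle$. The mapping $T_1$ gives $b_0\ge1-\gamma$, and the interchanges give $b_t\ge b_{t-1}-\gamma$. Lemma 3.5(3) gives
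$$b_t\ge\gamma\ \Longrightarrow\ b_t>b_{s(t)}-\gamma.\tag{3.13}$$

Let $\omega(t)\le S$ be the number of ones in the binary expansion of $t$. We claim that
$$b_t\ge1-(\omega(t)+1)\gamma\qquad(0\le t\le P).$$
This holds for $t=0$. If it holds for all indices below $t$, then $b_t\ge b_{t-1}-\gamma\ge1-(S+2)\gamma=\gamma$. Thus (3.13) applies, and the claim follows for $t$ because $\omega(s(t))=\omega(t)-1$. In particular $b_P>0$, contrary to (3.11).

Hence $W_n(m)\ge\eta/(2R)$ or $W_n(M)\ge\gamma/R$. Substituting $k\ge m/(8\lambda^2)$ and $\gamma\ge1/(2\lambda)$ gives (3.10). ∎

**Corollary 3.7.** *Let $\alpha<1/2$, $\beta\ge0$, $\kappa>0$ and $C>0$. For all sufficiently large $n$, no deterministic method in $H$ satisfies*
$$W_n(i)\le C\,i^\alpha(\log n)^\beta/\sqrt n\qquad\text{for all }i\le n^\kappa .$$

**Proof.** Take $m=\lceil2^{\sqrt{\log n}}\rceil$ and $M=\lfloor n^{\min\{\kappa,1\}}\rfloor$. Theorem 3.6 applies for large $n$. Either inequality in (3.10) would give $m^{1/2-\alpha}\le512\,C(\log n)^{\beta+5/2}$, which fails for large $n$. ∎

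The presence of two indices in Theorem 3.6 is necessary, as the next result shows. We have not tried to optimize its exponent.

**Proposition 3.8.** *There is an absolute constant $C$ with the following property. For each $m\ge2$ and $n\ge4m^{4/3}$, some deterministic method in $H$ has $W_n(m)\le C\,m^{1/3}\sqrt{(\log m)/n}$.*

**Proof.** Take $x_0=0$, $R=1$ and $\eta^2=8/n$. We keep a list of half-spaces containing $F$, and let $p$ be the point of least norm in their intersection. Then $\|p\|\le1$, and any later value $p'$ satisfies
$$\|p'-p\|^2\le\|p'\|^2-\|p\|^2.\tag{3.14}$$

To *visit* an index $i$, evaluate $T_ip$. If $\|p-T_ip\|>\eta$, add the half-space $\{z:\|z-T_ip\|\le\|z-p\|\}$, update $p$, and repeat. Otherwise record $p$ and end the visit. Each addition moves $p$ by at least $\eta/2$, so by (3.14) there are at most $n/2$ additions in all.

*A round.* Let vectors $\xi_1,\ldots,\xi_m$ with $\sum\|\xi_i\|\le1$ be given, and put $\xi=\sum\xi_i$. Split $\xi_i$ into $\max\{1,\lceil m\|\xi_i\|\rceil\}$ equal pieces. There are at most $2m$ pieces, and the sum of their squared norms is at most $1/m$.

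Distribute the pieces among $Q=\lceil\sqrt m\rceil$ groups. Let $\zeta_q$ be the sum of the pieces in group $q$, and $\mu_q$ the sum of their norms. We choose a distribution for which
$$\sum_q\mu_q^2+Q\sum_q\|\zeta_q-\xi/Q\|^2\le\frac1Q+\frac1m+\frac Qm\le\frac4{\sqrt m}.$$
One exists because the first inequality holds in the mean when the pieces are assigned independently and uniformly.

Go through the groups in order, visiting $i$ once for each piece of $\xi_i$. Let $y_i$ be the average of the points recorded for $i$. Let $c_q$ be the value of $p$ at the start of group $q$, and let $c$ be the average of the $c_q$. Let $\sigma_q^2$ be the increase of $\|p\|^2$ during group $q$, and put $\sigma^2=\sum\sigma_q^2$. By (3.14), $\|y_i-c\|\le\sigma$ and $\|c_q-c\|\le\sigma$. The Cauchy–Schwarz inequality then gives
$$\sum_i\langle\xi_i,y_i-c\rangle\le\sum_q\mu_q\sigma_q+\sum_q\langle\zeta_q-\xi/Q,\ c_q-c\rangle\le3\sigma m^{-1/4}.\tag{3.15}$$

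*A window.* A window consists of $\nu=\lfloor m^{1/3}\rfloor$ rounds. Within it, let $A=(A_i)$ be the running sum of the vectors $(y_i-c)_{i\le m}$. Measure $A$ by the norm $|A|=(\sum\|A_i\|^r)^{1/r}$, where $r=2\log m$.

In each round, take for $(\xi_i)$ one half of the norming functional of $A$, or zero if $A=0$. This is admissible because $m^{1/r}\le2$. By Hölder's inequality, the second derivative of $|\cdot|^2$ in a direction $\Delta$ is at most $2(r-1)|\Delta|^2$. Hence, by (3.15), a round increases $|A|^2$ by at most
$$12m^{-1/4}\sigma|A|+4r\sigma^2 .$$
Let $d^2$ be the increase of $\|p\|^2$ during the window, and let $A^*$ be the largest value of $|A|$ in it. Summing over the rounds and using $\nu\le\sqrt m$, we obtain $(A^*)^2\le12dA^*+4rd^2$. Thus $A^*=O(d\sqrt{\log m})$.

Run $\lfloor n/(4m\nu)\rfloor$ windows, which takes at most $n$ evaluations. One of them has $d^2\le8m\nu/n$. Output the average $x$ of the points $c$ over the rounds of this window. If $\bar y_i$ is the corresponding average of the $y_i$, then $\|x-\bar y_i\|=O(d\sqrt{\log m}/\nu)$.

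The point $\bar y_i$ is a convex combination $\sum t_lz_l$ of points with $\|z_l-T_iz_l\|\le\eta$ and with mutual distances at most $d$. Therefore
$$\|T_i\bar y_i-\bar y_i\|^2=\sum_lt_l\big(\|T_i\bar y_i-z_l\|^2-\|\bar y_i-z_l\|^2\big)\le2\eta d+\eta^2 .$$
Since $\|x-T_ix\|\le2\|x-\bar y_i\|+\|\bar y_i-T_i\bar y_i\|$, the proposition follows. ∎

**Remark 3.9.** In an infinite-dimensional Hilbert space, Theorem 3.1 and Corollary 3.7 show that $1/2$ is the least exponent $\alpha$ for which a deterministic method can guarantee $\|x_n-T_ix_n\|\le CR\,i^\alpha/\sqrt n$ for all $i\le n^\kappa$ and all large $n$. By Lemma 3.3, the power of $n$ is also optimal. Proposition 3.8 gives a power saving at any one prescribed scale, and Theorem 3.6 shows that such savings cannot be combined at widely separated scales.

The lower bound leaves a logarithmic gap. It is proved only for deterministic methods, since both the delay lines and the word $u$ depend on the queries. We do not know whether randomized methods can do better on infinite families.

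**Example 3.10.** Consider any deterministic method in $H$ that follows the fixed order (1.1), such as the hybrid scheme of [3]. Its first $n$ steps meet fewer than $\sqrt{2n}+1$ rows, so they use $T_1$ and $T_2$ at most $2\sqrt{2n}+1$ times. Lemma 3.3 gives
$$W_n(2)\ge\big(2\sqrt{2n}+2\big)^{-1/2},$$
which is of order $n^{-1/4}$. With the restart rule (3.1), Theorem 3.1 gives $W_n(2)\le8\sqrt{2/n}$.
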